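# A direct proof of the eigenvalue formula for the central-null preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pestana and Rees derived a formula for the eigenvalues of a saddle point matrix preconditioned by their central-null preconditioner. We give a simpler proof under the same assumptions: the constraint block has full row rank, the (1,1) block is symmetric positive semidefinite and positive definite on the null-space of the constraints, and the approximate null-space matrix is symmetric positive definite. Scaling two blocks of an eigenvector by $1-\lambda$ makes it satisfy the constraints, after which one multiplication by the transposed null-space basis yields the result. The proof uses no permutation, block inverse, factorization, or Schur complement. The same step gives the eigenvalue theorems for the lower-null, upper-null, and constraint preconditioners, for which the approximation need only be invertible.

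**Key words.** saddle point systems, null-space method, preconditioning, eigenvalues

**AMS subject classifications.** 65F08, 65F10, 15A18

## 1. Introduction

This note concerns preconditioners for the saddle point matrix

$$
\mathcal A=\begin{bmatrix}A&B^T\\ B&0\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}&B_1^T\\ A_{21}&A_{22}&B_2^T\\ B_1&B_2&0\end{bmatrix},
\tag{1.1}
$$

with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times n}$. Throughout, $B$ has rank $m$, and $A$ is symmetric positive semidefinite and positive definite on $\ker B$. The unknowns are ordered so that $B_1\in\mathbb R^{m\times m}$ is nonsingular. We take $m<n$, since for $m=n$ every preconditioner below equals $\mathcal A$.

The null-space method [1, section 6], [6] removes the constraints by means of a basis of $\ker B$. The fundamental basis and its null-space matrix are

$$
Z=\begin{bmatrix}-B_1^{-1}B_2\\ I\end{bmatrix},\qquad N=Z^TAZ,
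$$

and our assumptions make $N$ symmetric positive definite. Partition $\boldsymbol p\in\mathbb C^n$ into blocks $\boldsymbol p_1\in\mathbb C^m$ and $\boldsymbol p_2\in\mathbb C^{n-m}$. Three facts are immediate from the definition of $Z$:

$$
B\boldsymbol p=\boldsymbol 0\iff \boldsymbol p=Z\boldsymbol p_2,\qquad
Z^TB^T=0,\qquad
Z^T\begin{bmatrix}\boldsymbol 0\\ \boldsymbol r\end{bmatrix}=\boldsymbol r.
\tag{1.2}
$$

Pestana and Rees [5] built four preconditioners from an approximation $\widetilde N$ of $N$. Their principal eigenvalue result [5, Theorem 2.1] treats the central-null preconditioner, the one case in which the spectrum also depends on $A_{22}$. To prove it they permute $\mathcal A$ into a $2\times2$ block matrix with blocks

$$
\widehat A=\begin{bmatrix}A_{11}&B_1^T\\ B_1&0\end{bmatrix},\qquad
\widehat B=\begin{bmatrix}A_{21}&B_2^T\end{bmatrix},
$$

eliminate part of the eigenvector using $\widehat A^{-1}$, and then invoke the identity

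$$
A_{22}-\widehat B\widehat A^{-1}\widehat B^T=Z^TAZ.
\tag{1.3}
$$

Southworth and Olivier [7] use the same elimination for general $2\times2$ block matrices. Their Theorem 2.1, combined with (1.3), covers the case $\widetilde N=N$. Block preconditioners for saddle point matrices are also analyzed by Notay [4] and, recently, by Greif, Liesen, and Ramme [2]. The latter assume a positive definite leading block, whereas $\widehat A$ is indefinite.

Here we prove the theorem of Pestana and Rees from (1.2) alone. The ingredients have precedents. Projecting an eigenvalue problem onto $\ker B$ is how Keller, Gould, and Wathen [3] analyze constraint preconditioners. Southworth, Sivas, and Rhebergen [8, Proposition 2.4] relate block triangular and block LDU preconditioning by a block scaling whose nontrivial factor has eigenvalues $1-\lambda$. Our observation is that a scaling by $1-\lambda$ makes the projection argument work for the central-null preconditioner, although it is not a constraint preconditioner.

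Section 2.1 contains the proof and the resulting eigenvalue bounds. Sections 2.2 and 2.3 treat the other three preconditioners, section 2.4 compares the arguments, and section 3 concludes.

## 2. Null-space preconditioners

Eigenvalues and eigenvectors may be complex, and $^*$ denotes the conjugate transpose. We partition an eigenvector conformally with (1.1), writing $\boldsymbol z=(\boldsymbol x_1;\boldsymbol x_2;\boldsymbol y)$ for the stacked column vector, and we set

$$t=1-\lambda .$$

### 2.1. The central-null preconditioner

The first preconditioner of [5] is

$$
\mathcal P_{cn}=\begin{bmatrix}A_{11}&0&B_1^T\\ 0&\widetilde N&0\\ B_1&0&0\end{bmatrix}.
$$

**Theorem 2.1** (Pestana and Rees [5, Theorem 2.1]). *Let $\widetilde N$ be symmetric positive definite, and suppose that $\mathcal A\boldsymbol z=\lambda\mathcal P_{cn}\boldsymbol z$ with $\boldsymbol z\neq\boldsymbol 0$. Then either $\lambda=1$, or $\boldsymbol x_2\ne\boldsymbol 0$ and*

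$$
\lambda=\frac{\mu+\sigma\pm\sqrt{(\mu+\sigma)^2-4\mu}}{2\mu},
\qquad
\sigma=\frac{\boldsymbol x_2^*A_{22}\boldsymbol x_2}{\boldsymbol x_2^*N\boldsymbol x_2},\quad
\mu=\frac{\boldsymbol x_2^*\widetilde N\boldsymbol x_2}{\boldsymbol x_2^*N\boldsymbol x_2}.
\tag{2.1}
$$

*Proof.* Let $\lambda\ne1$, and put $\boldsymbol p=(t\boldsymbol x_1;\boldsymbol x_2)$ and $\boldsymbol q=t\boldsymbol y$. Then

$$
\begin{bmatrix}A\boldsymbol p+B^T\boldsymbol q\\ B\boldsymbol p\end{bmatrix}
=\begin{bmatrix}
t(A_{11}\boldsymbol x_1+B_1^T\boldsymbol y)+A_{12}\boldsymbol x_2\\
t(A_{21}\boldsymbol x_1+B_2^T\boldsymbol y)+A_{22}\boldsymbol x_2\\
tB_1\boldsymbol x_1+B_2\boldsymbol x_2
\end{bmatrix}
=\begin{bmatrix}\boldsymbol 0\\ \lambda(t\widetilde N+A_{22})\boldsymbol x_2\\ \boldsymbol 0\end{bmatrix},
\tag{2.2}
$$

because the outer rows are those of $(\mathcal A-\lambda\mathcal P_{cn})\boldsymbol z=\boldsymbol 0$, whose middle row reads $A_{21}\boldsymbol x_1+B_2^T\boldsymbol y=(\lambda\widetilde N-A_{22})\boldsymbol x_2$. The last row of (2.2) says that $\boldsymbol p=Z\boldsymbol x_2$, so multiplying the first two by $Z^T$ gives

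$$
N\boldsymbol x_2=\lambda(t\widetilde N+A_{22})\boldsymbol x_2 .
\tag{2.3}
$$

If $\boldsymbol x_2$ were zero, then $\boldsymbol p=\boldsymbol 0$ and $B^T\boldsymbol q=\boldsymbol 0$, whence $\boldsymbol q=\boldsymbol 0$ and $\boldsymbol z=\boldsymbol 0$. We may therefore multiply (2.3) by $\boldsymbol x_2^*/(\boldsymbol x_2^*N\boldsymbol x_2)$, obtaining

$$
\mu\lambda^2-(\mu+\sigma)\lambda+1=0.
\tag{2.4}
$$

Since $\mu>0$, this is (2.1). ∎

The vector called $\boldsymbol y$ in the quotients of [5] is, as the proof there shows, our $\boldsymbol x_2$. We have used conjugate transposes so that $\mu>0$ and $\sigma\ge0$ are real for complex eigenvectors too.

The bounds of [5, Corollaries 2.2 and 2.4] can be read from the coefficients of (2.4), without estimating square roots. Let $\mu_{\min}$ be the least eigenvalue of $N^{-1}\widetilde N$, and let $(\mu+\sigma)_{\max}$ be the greatest eigenvalue of $N^{-1}(\widetilde N+A_{22})$. These are the extreme values of the corresponding Rayleigh quotients.

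**Corollary 2.2.** *Under the assumptions of Theorem 2.1, every real eigenvalue $\lambda\neq1$ satisfies*

$$
\frac1{(\mu+\sigma)_{\max}}<\lambda<1+\lambda_{\max}(\widetilde N^{-1}A_{22}),
$$

*and every nonreal eigenvalue satisfies*

$$
\frac12\le\operatorname{Re}\lambda<\frac1{\sqrt{\mu_{\min}}},\qquad
|\operatorname{Im}\lambda|<\frac1{\sqrt{\mu_{\min}}}.
$$

*Proof.* Write (2.4) as $(\mu+\sigma)\lambda=1+\mu\lambda^2$. If $\lambda$ is real, then $\lambda>0$, and the left side exceeds both $1$ and $\mu\lambda^2$. Hence $1/(\mu+\sigma)<\lambda<1+\sigma/\mu$, where $\sigma/\mu\le\lambda_{\max}(\widetilde N^{-1}A_{22})$.

If $\lambda$ is not real, the roots of (2.4) are $\lambda$ and $\bar\lambda$. Their sum is $2\operatorname{Re}\lambda=1+\sigma/\mu\ge1$, and their product is $|\lambda|^2=1/\mu\le1/\mu_{\min}$. The real and imaginary parts of $\lambda$ are both nonzero, so each is smaller in modulus than $\lambda$. ∎

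*Remark* 2.3. The condition $\lambda\ne1$ is not stated in [5, Corollary 2.2], but it is needed. For $A=\operatorname{diag}(1,0)$, $B=[1\ \ 1]$, and $\widetilde N=1/2$, the vector $(1;0;0)$ is an eigenvector with $\lambda=1$. Here $N=1$, $\mu=1/2$, and $\sigma=0$, so both real bounds fail at this eigenvalue.

*Remark* 2.4. Equation (2.3) characterizes the eigenvalues other than $1$. Suppose that it holds for some $\lambda\neq1$ and $\boldsymbol x_2\ne\boldsymbol 0$. Set $\boldsymbol p=Z\boldsymbol x_2$ and $\boldsymbol q=-B_1^{-T}[A_{11}\ \ A_{12}]\boldsymbol p$. Then $A\boldsymbol p+B^T\boldsymbol q$ has zero first block, and multiplication by $Z^T$ shows that its second block is $N\boldsymbol x_2$. Thus (2.2) holds with $\boldsymbol x_1=\boldsymbol p_1/t$ and $\boldsymbol y=\boldsymbol q/t$. Subtracting $A_{22}\boldsymbol x_2$ from its middle row and dividing that row by $t$ recovers $\mathcal A\boldsymbol z=\lambda\mathcal P_{cn}\boldsymbol z$.

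### 2.2. The lower-null and upper-null preconditioners

The next two preconditioners are

$$
\mathcal P_{ln}=\begin{bmatrix}A_{11}&0&B_1^T\\ A_{21}&\widetilde N&B_2^T\\ B_1&0&0\end{bmatrix},\qquad
\mathcal P_{un}=\begin{bmatrix}A_{11}&A_{12}&B_1^T\\ 0&\widetilde N&0\\ B_1&B_2&0\end{bmatrix}.
$$

To analyze them we reuse the step that followed (2.2), which did not depend on the form of the middle block on the right. It shows that for any $\boldsymbol w=(\boldsymbol p_1;\boldsymbol p_2;\boldsymbol q)\neq\boldsymbol 0$,

$$
\mathcal A\boldsymbol w=(\boldsymbol 0;\boldsymbol r;\boldsymbol 0)
\quad\Longrightarrow\quad
N\boldsymbol p_2=\boldsymbol r\ \text{ and }\ \boldsymbol p_2\ne\boldsymbol 0 .
\tag{2.5}
$$

**Theorem 2.5** ([5, Theorems 2.5 and 2.6]). *Let $\widetilde N$ be invertible, and let $\mathcal P$ be $\mathcal P_{ln}$ or $\mathcal P_{un}$. If $\mathcal A\boldsymbol z=\lambda\mathcal P\boldsymbol z$ with $\boldsymbol z\neq\boldsymbol 0$, then $\lambda=1$ or $\lambda$ is an eigenvalue of $\widetilde N^{-1}N$.*

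*Proof.* Let $\lambda\neq1$. Take $\boldsymbol w=(t\boldsymbol x_1;\boldsymbol x_2;t\boldsymbol y)$ for $\mathcal P_{ln}$, and $\boldsymbol w=\boldsymbol z$ for $\mathcal P_{un}$. In the second case divide the outer rows of the eigenvalue equation by $t$. In both cases the equation then reads $\mathcal A\boldsymbol w=(\boldsymbol 0;\lambda\widetilde N\boldsymbol x_2;\boldsymbol 0)$. By (2.5), $N\boldsymbol x_2=\lambda\widetilde N\boldsymbol x_2$ with $\boldsymbol x_2\ne\boldsymbol 0$. ∎

The statements in [5] print the pencil as $\mathcal P\boldsymbol z=\lambda\mathcal A\boldsymbol z$. Their proofs concern $\mathcal P^{-1}\mathcal A$, which is the convention used here.

### 2.3. A constraint preconditioner

With $X^T=[A_{11}\ \ A_{12}]Z=A_{12}-A_{11}B_1^{-1}B_2$, the last preconditioner of [5] is defined as the product

$$
\mathcal P_{con}=\mathcal P_{ln}\begin{bmatrix}I&B_1^{-1}B_2&0\\ 0&I&0\\ 0&B_1^{-T}X^T&I\end{bmatrix}.
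$$

**Theorem 2.6** ([5, Theorems 2.7 and 2.8]). *We have $\mathcal P_{con}=\mathcal A+\operatorname{diag}(0,\widetilde N-N,0)$, so that $\mathcal P_{con}$ is a constraint preconditioner. If $\widetilde N$ is invertible and $\mathcal A\boldsymbol z=\lambda\mathcal P_{con}\boldsymbol z$ with $\boldsymbol z\ne\boldsymbol 0$, then $\lambda=1$ or $\lambda$ is an eigenvalue of $\widetilde N^{-1}N$.*

*Proof.* The outer block columns of $\mathcal P_{con}$ are those of $\mathcal P_{ln}$, and hence those of $\mathcal A$. The middle block column is

$$
\big(A_{12};\ \widetilde N+A_{21}B_1^{-1}B_2+B_2^TB_1^{-T}X^T;\ B_2\big).
$$

Expanding $Z^T(AZ)$ gives $N=A_{22}-A_{21}B_1^{-1}B_2-B_2^TB_1^{-T}X^T$, which proves the first claim.

The eigenvalue equation is now $\mathcal A(t\boldsymbol z)=(\boldsymbol 0;\lambda(\widetilde N-N)\boldsymbol x_2;\boldsymbol 0)$. For $\lambda\neq1$, (2.5) gives $\boldsymbol x_2\neq\boldsymbol 0$ and $tN\boldsymbol x_2=\lambda(\widetilde N-N)\boldsymbol x_2$, that is, $N\boldsymbol x_2=\lambda\widetilde N\boldsymbol x_2$. ∎

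### 2.4. Discussion

The original proof of Theorem 2.1 is already short once its preparation is in place, and it too arrives at (2.3). The saving lies in removing that preparation. Starting from the definitions, the original argument must permute the pencil, show that $\widehat A$ is invertible, establish (1.3), and then eliminate. The identity (1.3) cannot be skipped there, since it is the only link between the eliminated equation and $N$.

The present argument replaces all four steps by the matrix-vector product (2.2) and one multiplication by $Z^T$. The matrix $N$ appears directly through its definition $Z^TAZ$. The check that $\boldsymbol x_2\ne\boldsymbol 0$, left implicit in [5], comes from the same equation.

The proof also shows where each hypothesis is used. Equation (2.3) and its converse require only that $B_1$ be nonsingular. Symmetry and definiteness enter when the quotients $\mu$ and $\sigma$ are formed, and semidefiniteness of $A_{22}$ is needed only for the bounds in Corollary 2.2.

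## 3. Conclusion

For each of the four null-space preconditioners, an eigenvector with $\lambda\ne1$ becomes, after at most a scaling of two blocks, the solution of a saddle point system with homogeneous constraints. The null-space method reduces that system to an equation for $\boldsymbol x_2$. This equation is quadratic in $\lambda$ for the central-null preconditioner and linear for the other three, and it yields the eigenvalue theorems of Pestana and Rees under their original assumptions.
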